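# Polychoric Correlation without an Order: Latent Gaussian Graphical Models for Data of Any Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Gaussian copula models are a standard tool for learning graphs from mixed data. Their theory covers ordered variables, but many data sets also contain nominal variables, rankings, sets, or compositions with zeros. Such a variable requires a latent vector that cannot be recovered from the observation, so even identification is in question. We show that, for arbitrary margins, the observed cross-moment of two nodes is the gradient of a strictly convex function of their latent cross-correlation. Hence the latent graph is identified, and one convex program estimates the latent correlation for every pair of variable types. For discrete nodes, the error is of order $\sqrt{\log d/n}$ and the sample size and computation are polynomial in the number of states, with a sample size exponent of optimal order. For general margins, we determine the minimax exponent in terms of the dimension of the support, without assuming a density or any smoothness of the transformations.

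## 1 Introduction

Undirected graphical models summarize conditional dependence among many variables. In biobanks and surveys, these variables are of many types. A common remedy is to regard each one as a monotone transformation of a latent Gaussian coordinate, and to learn the graph of the latent vector.

Liu, Lafferty and Wasserman (2009) developed this approach for continuous data. It was extended to binary, ordinal, truncated and count data by Fan et al. (2017), Feng and Ning (2019), Yoon, Carroll and Gaynanova (2020), and Düker, Lund and Pipiras (2023). Göbler et al. (2022), whose work is our starting point, use polychoric and polyserial correlations to avoid a separate bridge function for each pair of types. Their aim is a single method for arbitrary mixed data.

All of these methods need an order on the values of each variable. For nominal variables, Göbler et al. suggest dummy coding, but this leaves the model. Two dummies of the same variable are never both equal to one, whereas a nonsingular bivariate normal law gives positive mass to every quadrant. Thus one nominal variable with three categories makes the latent correlation matrix singular, and the precision matrix defining the graph does not exist.

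Two lines of work attach a latent vector to each node. Zhao, Townsend and Udell (2022) model a nominal variable as the argmax of a Gaussian vector. They reduce the cross-correlation parameters to match the degrees of freedom of the contingency table, and use an EM algorithm that converges to a stationary point. The second line uses optimal transport maps as marginal transformations (Fan and Henry, 2023; Bryan, Niles-Weed and Hoff, 2021). The closest result on graphs is that of Zhang, Li and Xue (2024). They assume absolutely continuous margins, and bi-Lipschitz maps for their rates. The latent vector is then a function of the observation, which excludes every discrete node. We know of no global identification theorem or convergence rate for general vector margins with atoms.

Pearson's (1900) tetrachoric correlation is well defined because a cell probability increases with the latent correlation. We show that the matrix version of this monotonicity is convexity, and that it holds for all margins. The main contributions are as follows.

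- **Identification.** The margins and the pairwise cross-moments determine the latent correlation matrix, each block being the solution of a convex program (Theorem 3.1).
- **Discrete nodes.** Suppose nodes have at most $K$ states and latent canonical correlations are at most $1-\delta$. For balanced nominal variables, $(K/\delta)^{O(1/\delta)}\log d$ observations and polynomial computation suffice, while $K^{(2-o(1))/\delta}$ observations are necessary. The upper bound covers every finite state space (Theorems 3.2 and 3.4).
- **Arbitrary nodes.** For margins with $q$-dimensional support, the same estimator has error $n^{-\min(1/2,\,2/q)}$ up to logarithms. No estimator has a better exponent (Theorems 3.3 and 3.4).

Section 2 sets up the model. Section 3 presents the estimator and the results, and Section 4 concludes. Proofs are in the Supplementary Materials.

## 2 Background and model set-up

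Let $\gamma_m$, or simply $\gamma$, be the standard Gaussian law on $\mathbb R^m$, and let $\mathbb B_m$ be the closed unit ball. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

By the Brenier–McCann theorem (McCann, 1995), every law $\mu$ on $\mathbb B_m$ has a *potential*: a convex 1-Lipschitz function $f_\mu$ on $\mathbb R^m$ whose gradient $T_\mu$ maps $\gamma_m$ to $\mu$. It is unique up to an additive constant. Unless stated otherwise, $f_\mu(0)=0$.

We code the values of node $j$ as points of $\mathbb B_{m_j}$ and use the Gaussian vector copula of the works cited above, with no restriction on the margins.

**Definition 2.1 (latent Gaussian copula model for data of any type).** Let $\mu_j$ be a law on $\mathbb B_{m_j}$ for $j=1,\dots,d$, where $d\ge2$. Let $\Sigma$ be positive definite with diagonal blocks $\Sigma_{jj}=I_{m_j}$. The vector $X=(X_1,\dots,X_d)$ follows the model if
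$$X_j=T_{\mu_j}(Z_j),\qquad (Z_1,\dots,Z_d)\sim N(0,\Sigma).$$
The *latent graph* joins $j$ and $k$ when the block $\Omega_{jk}$ of $\Omega=\Sigma^{-1}$ is nonzero.

The definition includes the following cases.

*Ordered variables.* For $m_j=1$, we have $T_{\mu_j}=F_j^{-1}\circ\Phi$. A bounded, strictly increasing recoding does not change the model. We thus recover the model of Göbler et al., including unbounded counts and zero-inflated variables.

*Nominal variables.* Code $K$ categories by $x_a=e_a-\mathbf 1/K$ in the $(K-1)$-dimensional space $\mathbf 1^\perp$. The observed category maximizes $\langle x_a,Z_j\rangle-\psi_a$, with intercepts $\psi_a$ determined by the margin. This is a multinomial probit node.

*Other variables.* After centering and scaling, rankings are coded by rank vectors, sets by indicator vectors, and compositions and directions by themselves.

The coding is part of the model, just as the order is for an ordinal variable. Throughout, we observe $n$ independent copies $X^{(1)},\dots,X^{(n)}$, and both $\Sigma$ and the margins are unknown.

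## 3 Latent Gaussian copula models without an order

### 3.1 Identification

Fix laws $\mu,\nu$ on unit balls of dimension at most $m$. For $R$ in $\mathcal R=\{R:\|R\|\le1\}$, let $Z,W$ be jointly Gaussian standard vectors with $E[ZW^T]=R$. Define
$$\Psi_{\mu,\nu}(R)=E[f_\mu(Z)f_\nu(W)],\qquad \Lambda_{\mu,\nu}(R)=E[T_\mu(Z)T_\nu(W)^T].$$

**Theorem 3.1.** *The function $\Psi_{\mu,\nu}$ is continuous and convex on $\mathcal R$. In the interior, it is smooth with gradient $\Lambda_{\mu,\nu}$. Let $\kappa,\delta\in(0,1]$, and suppose both laws have covariance at least $\kappa I$. Then*
$$\nabla^2\Psi_{\mu,\nu}(R)[H,H]\ge\lambda\|H\|_F^2\qquad\text{whenever }\|R\|\le1-\delta,$$
*where $\lambda>0$ depends only on $(m,\kappa,\delta)$. If both laws are supported on at most $K$ points, one may take $\lambda=(\kappa\delta/K)^{C/\delta}$ with a universal constant $C$.*

*Consequently, if every $\operatorname{Cov}(X_j)$ in Definition 2.1 is nonsingular, then $\Sigma_{jk}$ is the unique minimizer over $\mathcal R$ of*
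$$\Psi_{\mu_j,\mu_k}(R)-\langle R,E[X_jX_k^T]\rangle .$$
*In particular, $\Sigma$ and the latent graph are identified.*

Nonsingularity only requires the support of each node to span its coding space affinely. It is necessary, since a latent direction orthogonal to that span has no effect on the node.

### 3.2 The estimator

**Definition 3.1 (estimator $\hat\Sigma$ of $\Sigma$; all cases).** Let $\hat\mu_j$ be the empirical law of node $j$, and let $\hat M_{jk}=n^{-1}\sum_iX_j^{(i)}X_k^{(i)T}$. Set $\hat\Sigma_{jj}=I$ and, for $j<k$,
$$\hat\Sigma_{jk}=\hat\Sigma_{kj}^T\in\operatorname*{arg\,min}_{R\in\mathcal R}\big\{\Psi_{\hat\mu_j,\hat\mu_k}(R)-\langle R,\hat M_{jk}\rangle\big\}.$$

There is no tuning parameter and no type-specific formula. For two nominal variables, the margins and the cross-moment determine the contingency table. An interior minimizer therefore reproduces the observed table and is a maximum likelihood estimator for the pair. For a $2\times2$ table, it is the tetrachoric correlation.

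### 3.3 Concentration results

**Assumption 3.1.** There is $\delta\in(0,1]$ such that $\|\Sigma_{jk}\|\le1-\delta$ for all $j\ne k$.

**Assumption 3.2.** There is $\kappa\in(0,1]$ such that $\operatorname{Cov}(X_j)\succeq\kappa I$ for all $j$.

For a nominal variable, one may take $\kappa$ to be the smallest category probability. In general, individual states may be arbitrarily rare.

**Convergence for discrete nodes.**

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold and that each node has at most $K$ states. There is a universal constant $C$ such that, for every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\max_{j,k}\|\hat\Sigma_{jk}-\Sigma_{jk}\|_F\le\Big(\frac{K}{\kappa\delta}\Big)^{C/\delta}\sqrt{\frac{t+\log d}{n}} .$$
*The same bound holds for a randomized algorithm that solves one $n^2\times K$ transportation linear program per node and takes $n^2$ projected stochastic gradient steps per pair.*

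**Convergence for arbitrary nodes.**

**Assumption 3.3.** Each $m_j$ is at most $m$. The support of each $\mu_j$ is covered by at most $L$ images of $[0,1]^q$, $q\ge1$, under $C^2$ maps whose values and first two derivatives are bounded by $L$.

This restricts only the support, and it holds for all margins with $q=m$. Put
$$r_n(q)=\begin{cases}n^{-1/2},&q\le3,\\ n^{-1/2}\log^{5/2}(2n),&q=4,\\ n^{-2/q},&q\ge5.\end{cases}$$

**Theorem 3.3.** *Suppose that Assumptions 3.1–3.3 hold. There is $C=C(m,q,L,\kappa,\delta)$ such that, for every $t\ge1$, with probability at least $1-e^{-t}$, simultaneously for all $j\neq k$,*
$$\|\hat\Sigma_{jk}-\Sigma_{jk}\|_F\le C\Big(\sqrt{\frac{t+\log d}{n}}+\|\Sigma_{jk}\|\,r_n(q)\Big).$$

The estimator does not need to know $q$. For $q\le3$, it has the rate of an oracle that observes the latent vectors. This covers any mixture of ordered variables, nominal variables, rankings and sets.

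**Lower bounds.** Neither the power of $K$ nor the exponent $2/q$ is an artifact of the method.

**Theorem 3.4.**

*(i) Let $\delta\le1/2$ and $b<2$. Consider two nominal nodes, each uniform on $K$ categories, so that $\kappa=1/K$. There is $c=c(b,\delta)>0$ such that, if $n\le K^{b/\delta}$,*
$$\liminf_{K\to\infty}\ \inf_{\tilde R}\ \sup_{\|\Sigma_{12}\|\le1-\delta}P\big(\|\tilde R-\Sigma_{12}\|\ge c\big)\ge\tfrac12 .$$

*(ii) Let $q\ge5$, $m=q+1$ and $d=2$. There are $\delta,\kappa,L$ depending only on $q$ such that, for every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde R}\ \sup P\big(\|\tilde R-\Sigma_{12}\|\ge n^{-2/q-\eta}\big)\ge\tfrac12 .$$
*The supremum is over all models satisfying Assumptions 3.1–3.3 in which $X_2$ is binary. In both parts, the infimum is over all estimators.*

### 3.4 Estimating the precision matrix

We plug $\hat\Sigma$ into CLIME (Cai, Liu and Luo, 2011), which does not require positive semidefiniteness. Let $\varepsilon_n$ be the bound of Theorem 3.2, or that of Theorem 3.3 with $\|\Sigma_{jk}\|$ replaced by one. Suppose all columns of $\Omega$ have $\ell_1$ norm at most $B$. Let $\hat\Omega$ minimize the $\ell_1$ norm of each column subject to $\|\hat\Sigma\hat\Omega-I\|_{\max}\le B\varepsilon_n$.

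**Corollary 3.5.** *With probability at least $1-e^{-t}$, we have $\|\hat\Omega-\Omega\|_{\max}\le2B^2\varepsilon_n$. On this event, thresholding at $2B^2\varepsilon_n$ recovers the latent graph exactly, provided that every nonzero block of $\Omega$ has an entry exceeding $4B^2\varepsilon_n$ in absolute value.*

## 4 Conclusion

An order on the observed values is not needed to identify or estimate a latent Gaussian graph. One convex program extends the tetrachoric correlation to all variable types. It gives the parametric rate for discrete and ordered data, and the optimal exponent for general margins.

Some gaps remain. The exponent of $K$ is determined only up to a constant factor. The lower bound in Theorem 3.4(ii) loses a factor $n^\eta$ and uses one coding dimension more than the dimension of the support. Vector-valued nodes need a bounded coding, and we have not studied how to choose a coding from data. Our results are theoretical, and we report no numerical experiments.

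# Supplementary Materials

## S1 Proof of Theorem 3.1

Write $T=T_\mu$ and $T'=T_\nu$. Both $\Psi$ and $\Lambda$ are continuous on $\mathcal R$, by approximation of their integrands in $L^2(\gamma)$ with bounded continuous functions.

For $\|R\|<1$, the joint density $\phi_R$ is smooth in $R$ and satisfies $\partial\phi_R/\partial R_{il}=\partial^2\phi_R/\partial z_i\partial w_l$. Integration by parts gives Price's (1958) identity for Lipschitz $F,G$:
$$\frac{\partial}{\partial R_{il}}E[F(Z)G(W)]=E[\partial_iF(Z)\,\partial_lG(W)].\tag{1}$$
Thus $\nabla\Psi=\Lambda$.

**Convexity.** Choose $\theta\in(0,1)$ with $\|R\|<\theta^2$. Write
$$Z=\theta Z'+\sqrt{1-\theta^2}\,\xi,\qquad W=\theta W'+\sqrt{1-\theta^2}\,\xi',$$
where $(Z',W')$ has cross-covariance $R/\theta^2$ and $\xi,\xi'$ are independent standard Gaussian vectors. Put
$$T_\theta(z)=E\,T(\theta z+\sqrt{1-\theta^2}\,\xi),\qquad A(z)=\frac{E[T(\theta z+\sqrt{1-\theta^2}\,\xi)\xi^T]}{\sqrt{1-\theta^2}} .$$
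Then $\nabla T_\theta=\theta A$, and $A(z)$ is the Hessian at $\theta z$ of a Gaussian convolution of $f_\mu$. Hence $0\preceq A\preceq\ell I$, where $\ell=(1-\theta^2)^{-1/2}$. Define $T'_\theta$ and $A'$ in the same way for $\nu$.

Since $\Lambda(R)=E[T_\theta(Z')T_\theta'(W')^T]$, identity (1) gives
$$\nabla^2\Psi(R)[H,H]=E\operatorname{tr}\big(H^TA(Z')HA'(W')\big).\tag{2}$$
The integrand is the trace of a product of two positive semidefinite matrices, so it is nonnegative. This proves convexity.

**The mean of $A$.** The matrix $\bar A=EA(Z')=E[T(Z)Z^T]$ does not depend on $\theta$ and has trace at most $\sqrt m$. Let $v$ be a unit vector. Apply the Gaussian inequality $E|F-EF|\le\sqrt{\pi/2}\,E|\nabla F|$ (Pisier, 1986) to $F=\langle v,T_\theta\rangle$. Using $|Av|^2\le(v^TAv)\operatorname{tr}A$ and letting $\theta\to1$, we obtain
$$\kappa/2\le E|\langle v,T-ET\rangle|\le\sqrt{\pi/2}\,\big(\sqrt m\,v^T\bar Av\big)^{1/2}.$$
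Thus $\bar A\succeq\alpha I$ with $\alpha=\kappa^2/(2\pi\sqrt m)$, and likewise for $A'$.

**General margins.** From now on, $\|R\|\le1-\delta$ and $\theta^2=1-\delta/2$. Then $\|R\|/\theta^2\le1-\delta/2$ and $\ell=\sqrt{2/\delta}$.

Choose $r$ such that $\ell\,\gamma_m(|z|>r)\le\alpha/2$. Then $E[A(Z')1_{|Z'|\le r}]\succeq\alpha I/2$, and likewise for $A'$. On $\{|z|,|w|\le r\}$, the density of $(Z',W')$ is at least $c(m,r,\delta)>0$ times the product of its marginal densities. Restricting (2) to this set gives $\lambda=c\alpha^2/4$.

**Finitely many states.** Nonsingularity of the covariances allows us to take $m<K$. The potential $f_\mu$ is a maximum of at most $K$ affine functions. Its distributional Hessian is therefore $\sum_ev_ev_e^T\sigma_e$. Here $e$ runs over at most $K^2/2$ interfaces, $v_e$ is a unit normal, and $\sigma_e$ is a positive measure. Consequently,
$$A=\sum_e\omega_e\,v_ev_e^T,\qquad 0\le\omega_e\le\ell,$$
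for scalar functions $\omega_e$.

Call $e$ heavy if $E\omega_e\ge\alpha/K^2$. The other terms contribute at most $\alpha I/2$ to $\bar A$, so $\sum_{e\text{ heavy}}v_ev_e^T\succeq\alpha I/(2\ell)$. The same holds for $A'$.

Borell's (1982) reverse hypercontractive inequality implies that, for $[0,1]$-valued $F,G$ and cross-covariance $\rho I$,
$$E[F(Z')G(W')]\ge(EF\cdot EG)^{1/(1-\rho)}.$$
This extends to any cross-covariance $S$ with $\|S\|\le\rho$. Indeed, take $W''$ with cross-covariance $\rho I$ with $Z'$, write $W'$ as $(S/\rho)^TW''$ plus independent noise, and replace $G$ by $E[G(W')\mid W'']$.

Apply this with $\rho=1-\delta/2$ to each pair of heavy terms in (2). We get
$$\nabla^2\Psi(R)[H,H]\ge\ell^2\Big(\frac{\alpha}{\ell K^2}\Big)^{4/\delta}\sum_{e,e'\text{ heavy}}(v_e^THv'_{e'})^2\ge\frac{\alpha^2}{4}\Big(\frac{\alpha}{\ell K^2}\Big)^{4/\delta}\|H\|_F^2 .$$
Since $K\ge2$, this has the stated form.

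**Identification.** Positive definiteness of $\Sigma$ gives $\|\Sigma_{jk}\|<1$. At $\Sigma_{jk}$, the convex objective has zero gradient and positive definite Hessian. Hence this point is its unique minimizer. ∎

## S2 Dependence of the potential on the margin

Let
$$\mathcal H=\Big\{h:\int h\,d\gamma=0,\ \int e^{|h|}d\gamma\le2\Big\},\qquad\|f\|_*=\sup_{h\in\mathcal H}\Big|\int fh\,d\gamma\Big|.$$
For $h\in\mathcal H$ and $|\epsilon|\le1$, the exponential series gives
$$\int h^2d\gamma\le2,\qquad\int e^{\epsilon h}d\gamma\le1+\epsilon^2.\tag{3}$$

We use the following continuity property. If $\mu_i\to\mu$ weakly on $\mathbb B_m$, then $f_{\mu_i}\to f_\mu$ locally uniformly and in $\|\cdot\|_*$. Indeed, the potentials are equi-Lipschitz. Along any locally uniformly convergent subsequence, their gradients converge almost everywhere, so the limit is $f_\mu$ by uniqueness. Dominated convergence then gives convergence in $L^2(\gamma)$.

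For distinct points $x_1,\dots,x_N\in\mathbb B_m$ and $\psi\in\mathbb R^N$, put $f_\psi(z)=\max_a\{\langle x_a,z\rangle-\psi_a\}$. The *cell* $V_a(\psi)$ is the set on which index $a$ attains the maximum. Write $p_a(\psi)=\gamma(V_a(\psi))$. Every finitely supported law has a potential of this form.

The Laplacian structure and the concavity of cell masses used below are familiar in semi-discrete transport; see Kitagawa, Mérigot and Thibert (2019) and Mérigot, Delalande and Chazal (2020).

**Lemma S2.1.** *Let $\mu_0,\mu_1$ be finitely supported laws on $\mathbb B_m$, let $\mu_s=(1-s)\mu_0+s\mu_1$, and let $h\in\mathcal H$. There are functions $u_s$ on the support of $\mu_s$, $0<s<1$, such that*
$$\Big|\int(f_{\mu_1}-f_{\mu_0})h\,d\gamma\Big|\le\int_0^1\Big|\int u_s\,d(\mu_1-\mu_0)\Big|\,ds,\tag{4}$$
*and the following hold.*

*(a) $|u_s(x)|\le8(|z|+3\sqrt m)$ for every $z$ in the cell of $x$ under $\mu_s$.*

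*(b) Let $l\ge0$ be an integer and $\rho_l=\sqrt m+2\sqrt l$. There are convex $\rho_l$-Lipschitz functions $g,g'$ on $\mathbb R^m$ such that $u_s=2^l(g-g')$ and $|u_s|\le32\rho_l$ outside a set of $\mu_s$-mass at most $7\cdot4^{-l}$.*

*Proof.* Let $x_1,\dots,x_N$ be the union of the two supports. Consider the open set of $\psi$ for which all $p_a(\psi)>0$. On this set, the hyperplanes defining any one cell are distinct. Otherwise one affine function would be a convex combination of two others, and its cell would be null.

Hence $p$ is continuously differentiable there, with derivative $-\mathcal L$, where
$$(\mathcal Lv)_a=\sum_{b\neq a}w_{ab}(v_a-v_b).$$
The weight $w_{ab}$ is the Gaussian surface measure of $V_a\cap V_b$ divided by $|x_a-x_b|$. The graph of positive weights is connected, because deleting faces of codimension two does not disconnect $\mathbb R^m$. Thus $\mathcal L$ is invertible modulo constants.

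By uniqueness of potentials and the inverse function theorem, the intercepts $\psi(s)$ of $\mu_s$ are $C^1$ on $(0,1)$. Let $u=u_s$ solve
$$(\mathcal Lu)_a=\int_{V_a}h\,d\gamma,$$
normalized to have median zero under $\mu_s$. Then
$$\frac d{ds}\int f_{\psi(s)}h\,d\gamma=-\langle\dot\psi,\mathcal Lu\rangle=\langle\dot p,u\rangle=\int u\,d(\mu_1-\mu_0).$$
Continuity at the endpoints gives (4).

Now fix $s$. The set $\{(z,\psi):z\in V_a(\psi)\}$ is convex, so $p_a$ is log-concave by Prékopa's (1973) theorem on marginals of log-concave functions. The tangent inequality for $\log p_a$, followed by Jensen's inequality, gives
$$p_a(\psi-\epsilon u)\le p_a(\psi)\exp\Big(\frac{\epsilon(\mathcal Lu)_a}{p_a(\psi)}\Big)\le\int_{V_a(\psi)}e^{\epsilon h}d\gamma\qquad(\epsilon\in\mathbb R).\tag{5}$$

(a) By (5),
$$\sum_{b:\,u_b>0}p_b(\psi-u/4)\le\frac12+\int(e^{|h|/4}-1)\,d\gamma\le\frac34 .$$
Since $\gamma(|z|>3\sqrt m)\le1/9$, there are $b$ with $u_b\le0$ and $z'\in V_b(\psi-u/4)$ with $|z'|\le3\sqrt m$. For $z\in V_a(\psi)$, adding the two cell inequalities yields
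$$(u_a-u_b)/4\le\langle x_b-x_a,z'-z\rangle\le2(|z|+3\sqrt m).$$
The same argument with $-h$ and $-u$ gives the lower bound.

(b) Let $\epsilon=2^{-l}$ and $\psi'=\psi-\epsilon u$. The ball $D=\{|z|\le\rho_l\}$ has Gaussian mass at least $1-\epsilon^2$. Let $E$ be the union of those cells $V_a(\psi)$ for which $V_a(\psi')$ misses $D$.

By (5), $1-\epsilon^2\le\int_{E^c}e^{\epsilon h}d\gamma$. Hence (3) gives $\int_Ee^{\epsilon h}d\gamma\le2\epsilon^2$. Since $1\le2e^x+x^2$ for all real $x$, we obtain $\gamma(E)\le6\epsilon^2$. Therefore, outside a set of atoms of mass at most $7\epsilon^2$, both $V_a(\psi)$ and $V_a(\psi')$ meet $D$.

Put $g(x)=\sup_{z\in D}\{\langle x,z\rangle-f_\psi(z)\}$, and define $g'$ from $\psi'$ in the same way. At each remaining atom, $g(x_a)=\psi_a$ and $g'(x_a)=\psi_a'$. Part (a) gives $|u_a|\le32\rho_l$ there. ∎

**Corollary S2.2.** *Let $\mu,\mu'$ be laws on $\mathbb B_m$.*

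*(i) If they are finitely supported with masses $p_a,p_a'$, then*
$$\|f_\mu-f_{\mu'}\|_*\le91\sqrt m\,\Big(\sum_a\frac{(p_a-p_a')^2}{p_a+p_a'}\Big)^{1/2}.$$

*(ii) Let $c>0$. Suppose $\mu-\mu'$ is carried by points $x$ each of which has one of two properties. Either both laws give $\{x\}$ mass at least $c$, or under both laws $E\langle X-x,v\rangle_+\ge c$ for every unit vector $v$. Then*
$$\|f_\mu-f_{\mu'}\|_*\le C(m,c)\|\mu-\mu'\|_{TV}.$$

*Proof.* (i) Lemma S2.1(a) gives $\|u_s\|_{L^2(\mu_s)}\le32\sqrt m$. Apply Cauchy–Schwarz in (4), using $\mu_s\ge\min(s,1-s)(\mu+\mu')$.

(ii) Suppose first that the laws are finitely supported. Both properties pass to $\mu_s$. We claim that either one gives a point $z$ in the cell of $x$ with $|z|\le2\sqrt m/c$. For the first property, this is Markov's inequality. For the second, monotonicity of the gradient gives $\langle T_{\mu_s}(Z)-x,z\rangle_+\le2|Z|$, and we take expectations. Lemma S2.1(a) and (4) now give the result.

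In general, map both laws to a finite subset of $\mathbb B_m$ by the same map, moving points by at most $\epsilon\le c/4$. The hypothesis persists with $c/2$, and total variation does not increase. Let $\epsilon\to0$. ∎

The next lemma replaces the threshold estimates of the ordered case. González-Sanz, Mordant and Sheng (2026) obtain fast rates for empirical potentials in regular transport problems. We need a bound for arbitrary margins. The Wasserstein stability estimates available in that generality (Delalande and Mérigot, 2023; Letrouit and Manole, 2026; Ruan, 2026) give about $n^{-1/q}$ for large $q$. The reduction to the dimension of the support follows Hundrieser, Staudt and Munk (2024).

**Lemma S2.3.** *Let $\mu$ satisfy Assumption 3.3, and let $\hat\mu_n$ be its empirical law. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$\|f_{\hat\mu_n}-f_\mu\|_*\le C(m,q,L)\big(r_n(q)+\sqrt{t/n}\big).$$

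*Proof.* **Symmetrization.** Fix $2n$ points $x_i$ of the support, with empirical law $\bar\mu$. Let $\mu_\sigma$ be the empirical law obtained by choosing one point from each pair $(x_i,x_{n+i})$ according to independent signs $\sigma_i$. Then
$$\xi(v):=\int v\,d(\mu_\sigma-\bar\mu)=\frac1{2n}\sum_i\sigma_i\{v(x_i)-v(x_{n+i})\}.$$
We will show that, for $p\ge1$,
$$\big(E_\sigma\|f_{\mu_\sigma}-f_{\bar\mu}\|_*^p\big)^{1/p}\le C\big(r_n(q)+\sqrt{p/n}\big).\tag{6}$$

**Entropy.** Uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^q$ have sup-norm $\eta$-entropy $O(\eta^{-q/2})$ (Bronshtein, 1976). A convex 1-Lipschitz function composed with one of the maps in Assumption 3.3 becomes convex after adding a fixed quadratic. So the same bound holds on the support of $\mu$ for convex 1-Lipschitz functions vanishing at the origin.

Let $\mathcal G_l$ consist of the functions $2^l\rho_l(g-g'+c)$, clipped at $\pm32\rho_l$, where $g,g'$ are such functions and $|c|\le34$. Put $\mathcal G_{-1}=\{0\}$. The class $\mathcal G_l-\mathcal G_{l-1}$ is bounded by $64\rho_l$ and has entropy at most $C(2^l\rho_l/\eta)^{q/2}$.

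**Decomposition.** Apply Lemma S2.1 with $\mu_0=\bar\mu$ and $\mu_1=\mu_\sigma$. By part (b), there are $g_l\in\mathcal G_l$ with $\mu_s(u_s\ne g_l)\le7\cdot4^{-l}$. On the finite support, $u_s=\sum_{l\ge0}(g_l-g_{l-1})$.

Write $\vartheta=1/(1-s)$, so that $\bar\mu\le\vartheta\mu_s$. The $l$th summand then lies in
$$\mathcal V_{l,s}=\{v\in\mathcal G_l-\mathcal G_{l-1}:\bar\mu(v\ne0)\le\pi_l\},\qquad\pi_l=\min(1,35\vartheta4^{-l}).$$
These classes depend neither on $\sigma$ nor on $h$. By (4),
$$\|f_{\mu_\sigma}-f_{\bar\mu}\|_*\le\int_0^1\sum_{l\ge0}\sup_{v\in\mathcal V_{l,s}}|\xi(v)|\,ds.\tag{7}$$

**Chaining.** For $v,v'\in\mathcal V_{l,s}$, the increment $\xi(v-v')$ is bounded by $2\pi_l\|v-v'\|_\infty$. It is also sub-Gaussian with scale $\sqrt{2\pi_l/n}\,\|v-v'\|_\infty$.

We use Dudley's truncated entropy bound and the concentration inequality for convex Lipschitz functions of independent signs (Ledoux and Talagrand, 1991). For every $a\ge0$, they bound the $L^p$ norm of the $l$th supremum by a constant times
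$$\pi_la+\sqrt{\frac{\pi_l}n}\int_{a\wedge64\rho_l}^{64\rho_l}\Big(\frac{2^l\rho_l}\eta\Big)^{q/4}d\eta+\rho_l\sqrt{\frac{\pi_lp}n}.$$
The last terms sum over $l$ to at most $C\sqrt{\vartheta p/n}$. For the first two terms, there are three cases.

- If $q\le3$, take $a=0$. The bound is $C\sqrt{\vartheta/n}\,\rho_l2^{-l(1-q/4)}$.
- If $q\ge5$, take $a=2^l\rho_l(n\pi_l)^{-2/q}$. The bound is $C\vartheta^{1-2/q}n^{-2/q}\rho_l2^{-l(1-4/q)}$.
- If $q=4$, take $a=\rho_l/n$. The bound is $C\sqrt{\vartheta/n}\,\rho_l\log(2n)$. Only $l\le C\log(2n\vartheta)$ contribute, since the class vanishes on the sample when $\pi_l<1/(2n)$.

Summing over $l$ and integrating over $s$ in (7) proves (6).

**Conclusion.** Let $\hat\mu_n$ be built from the first $n$ terms of an infinite sample. By exchangeability, (6) bounds the $L^p$ norm of $\|f_{\hat\mu_n}-f_{\hat\mu_{2n}}\|_*$. Sum over the sample sizes $n,2n,4n,\dots$, and use the almost sure convergence $f_{\hat\mu_N}\to f_\mu$. Markov's inequality with $p=t$ completes the proof. ∎

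## S3 Proof of Theorems 3.2 and 3.3 and Corollary 3.5

**Lemma S3.1.** *Let $\mu,\nu$ have covariance at least $\kappa I$, and let $\|R\|\le1-\delta$. Let $\mu',\nu'$ be laws on the same balls, and let $R'$ minimize $J=\Psi_{\mu',\nu'}-\langle\cdot,M'\rangle$ over $\mathcal R$ up to an error $\zeta\geq0$.*

*Suppose $D$ bounds $\|M'-\Lambda_{\mu,\nu}(R)\|_F$, as well as the Frobenius distances between the first moments and between the second moments of $\mu,\mu'$ and of $\nu,\nu'$. Put $\Delta=\|f_\mu-f_{\mu'}\|_*+\|f_\nu-f_{\nu'}\|_*$. Then*
$$\|R'-R\|_F\le\frac{Cm^3}{\lambda\kappa\delta^2}\big(D+\|R\|\Delta+\sqrt\zeta\big).$$
*Here $C$ is universal, and $\lambda\le1$ is the constant of Theorem 3.1 for $(\kappa/2,\delta/2)$. Its finite-state form may be used if $\mu',\nu'$ are supported on at most $K$ points.*

*Proof.* We first bound $g=\|\nabla J(R)\|_F$. We have
$$\Lambda_{\mu',\nu'}(R)-\Lambda_{\mu,\nu}(R)=E[(T_{\mu'}-T_\mu)(Z)T_{\nu'}(W)^T]+E[T_\mu(Z)(T_{\nu'}-T_\nu)(W)^T].$$
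In the first term, the mean of $T_{\nu'}$ contributes at most $D$.

Let $\chi(z)$ be a coordinate of $E[T_{\nu'}(W)\mid Z=z]$, minus its mean. The conditional law of $W$ is $N(R^Tz,I-R^TR)$, so $\chi$ is Lipschitz with constant $b=\|R\|/\sqrt\delta$. In particular, $|\chi(z)|\le b(|z|+\sqrt m)$. Integration by parts gives
$$\int\partial_i(f_{\mu'}-f_\mu)\,\chi\,d\gamma=\int(f_{\mu'}-f_\mu)\,h\,d\gamma,\qquad h=z_i\chi-\partial_i\chi .$$
The function $h$ has mean zero and satisfies $|h|\le\frac32b(m+|z|^2)$. Since $E\exp\{(m+|Z|^2)/(4m)\}\le2$, we have $h\in6mb\,\mathcal H$. Treating the second term in the same way gives
$$g\le3D+6m^2\delta^{-1/2}\|R\|\Delta .$$

The Frobenius diameter of $\mathcal R$ is at most $2\sqrt m$, so the lemma is trivial if $D>\kappa/6$. Otherwise, $\mu'$ and $\nu'$ have covariance at least $\kappa I/2$. Theorem 3.1 then gives
$$J(R+H)-J(R)\ge\tfrac\lambda2\|H\|_F^2-g\|H\|_F\qquad(\|H\|_F\le\delta/2).$$
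The right side exceeds $\zeta$ when $\|H\|_F>r:=2g/\lambda+\sqrt{2\zeta/\lambda}$. If $r<\delta/2$, convexity gives $\|R'-R\|_F\le r$. If not, the diameter bound gives $\|R'-R\|_F\le4\sqrt m\,r/\delta$. ∎

**Proof of Theorem 3.3.** Apply Lemma S3.1 with the empirical margins, $M'=\hat M_{jk}$ and $\zeta=0$. Hoeffding's inequality gives $D\le Cm^2\sqrt{t/n}$ with probability at least $1-e^{-t}$, and Lemma S2.3 bounds $\Delta$. Replace $t$ by $t+C\log d$ and take a union bound. ∎

**Proof of Theorem 3.2.** Here $m<K$. Let $t'=t+\log(2K)$. By Bernstein's inequality, with probability at least $1-e^{-t}$, all states of a given node satisfy $|\hat p_a-p_a|\le\sqrt{2p_at'/n}+t'/n$.

Considering $p_a\ge t'/n$ and $p_a<t'/n$ separately gives $(\hat p_a-p_a)^2/(\hat p_a+p_a)\le6t'/n$. Corollary S2.2(i) therefore yields $\Delta\le K^C\sqrt{t/n}$. We conclude as above, using the finite-state value of $\lambda$.

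For the algorithm, draw $n^2$ standard Gaussian points for each node. Solve the transportation problem between their empirical law and $\hat\mu_j$, maximizing the mean inner product. Let $\psi$ be the optimal dual variables of the atoms.

By complementary slackness, $\hat p_a$ lies between the empirical frequencies of $V_a(\psi)$ and of its interior. These sets are intersections of at most $K$ half-spaces, a class of VC dimension polynomial in $K$. Thus, with probability at least $1-e^{-t}$,
$$\sum_a|p_a(\psi)-\hat p_a|\le K^C\sqrt t/n .$$
Let $\mu_j'$ have masses $p_a(\psi)$, so that $f_\psi$ is its potential. By Corollary S2.2(i), the bounds $D,\Delta\le K^C\sqrt{t/n}$ remain valid with $\mu_j'$ in place of $\hat\mu_j$.

At any $R\in\mathcal R$, one Gaussian draw gives the unbiased subgradient $T_{\mu_j'}(Z)T_{\mu_k'}(W)^T-\hat M_{jk}$, of norm at most 2. Averaged projected stochastic gradient descent with $n^2$ steps therefore has error $\zeta\le C\sqrt{mt}/n$ with probability at least $1-e^{-t}$ (Nemirovski et al., 2009). Lemma S3.1 and a union bound finish the proof. ∎

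**Proof of Corollary 3.5.** We follow Cai, Liu and Luo (2011). When $\|\hat\Sigma-\Sigma\|_{\max}\le\varepsilon_n$, the matrix $\Omega$ is feasible, so the columns of $\hat\Omega$ have $\ell_1$ norm at most $B$. The claim follows from
$$\hat\Omega-\Omega=\Omega\{(\Sigma-\hat\Sigma)\hat\Omega+(\hat\Sigma\hat\Omega-I)\}.\qquad∎$$

## S4 Proof of Theorem 3.4(i)

We may assume $b\ge1$. Choose $b<b_1<b_2<2$. Let $v=x_1/|x_1|$, and consider $\Sigma_{12}=-\theta vv^T$ for the two values
$$\theta_0=1-\delta,\qquad\theta_1=1-\delta b_2/b_1 .$$

Write $Z_1=sv+Z_\perp$ and $Z_2=s'v+W_\perp$. The first node equals $x_1$ exactly when $s\ge\tau(Z_\perp)$. Otherwise its category depends only on $Z_\perp$, because $\langle x_a,v\rangle$ is the same for all $a\ge2$. Here
$$\tau=|x_1|\max_{a\ge2}(G_a-\bar G),$$
where $G_2,\dots,G_K$ are independent standard normal variables with average $\bar G$. The second node is described in the same way.

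Given $(Z_\perp,W_\perp)$, the observation thus has a $2\times2$ table whose margins do not depend on $\theta$. Hence the two laws of one observation have total variation distance at most $4\max_iP_{\theta_i}(X_1=X_2=x_1)$.

Since $b_2<2$, the probability that $\tau<\sqrt{b_2\log K}$ decays faster than every power of $K$. Also $s+s'\sim N(0,2-2\theta)$, so
$$P_{\theta_i}\big(s+s'\ge2\sqrt{b_2\log K}\big)\le K^{-b_2/(1-\theta_i)}\le K^{-b_1/\delta}.$$
For $n\le K^{b/\delta}$, the total variation distance between the two sample laws therefore tends to zero. The claim follows with $c=(\theta_0-\theta_1)/2$. ∎

## S5 Proof of Theorem 3.4(ii)

We construct models in which the latent correlation can be learned only from the masses of many tiny atoms. We then match moments, a device due to Lepski, Nemirovski and Spokoiny (1999) and used for transport costs by Niles-Weed and Rigollet (2022).

**Step 1: a symmetric family.** Write $Z_1=(s,y)\in\mathbb R\times\mathbb R^q$, $e=(1,0)$ and $G=2\Phi-1$. For a measure $\nu$ on $\mathbb B_q$ of total mass $|\nu|\in(0,1)$, put
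$$\mu[\nu]=\delta_0\otimes\nu+\tfrac12(1-|\nu|)(\delta_e+\delta_{-e}).$$
These laws satisfy Assumption 3.3.

By uniqueness, the potential of $\mu[\nu]$ is even in $s$. It is the supremum of its tangent planes, so after adding a constant it equals $\max\{|s|,\varphi(y)\}$ for a convex $\varphi\ge0$. Conversely, for convex 1-Lipschitz $\varphi>0$, this function is the potential of $\mu[\nu_\varphi]$, where $\nu_\varphi$ is the image of $G(\varphi)\gamma_q$ under $\nabla\varphi$.

Let $X_2=\operatorname{sign}Z_2$ and $\Sigma_{12}=\beta(1+\beta^2)^{-1/2}e$. By symmetry, $X_2$ is a fair coin given any value of $X_1$ other than $\pm e$. Hence the law of $(X_1,X_2)$ is determined by $\nu$ and the single number
$$Q(\varphi,\beta)=P(X_1=e,X_2=-1)=\int\!\!\int_{\varphi(y)}^\infty g_\beta(s)\,ds\,\gamma_q(dy),\qquad g_\beta(s)=\Phi(-\beta s)\phi(s).$$

**Step 2: local perturbations.** For $|y|\le1$, put $\varphi_*(y)=G^{-1}(c_0e^{|y|^2/2})$, and continue it radially with constant slope. Choose $c_0$ so small that $\varphi_*$ is $\frac12$-Lipschitz.

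On the unit ball, $c_1I\preceq\nabla^2\varphi_*\preceq C_1I$ for positive constants $c_1,C_1$, and $G(\varphi_*)\gamma_q$ has a constant density $\varrho$. The minimum $s_0=\varphi_*(0)$ is positive. The law $\mu_*=\mu[\nu_{\varphi_*}]$ is centered and has nonsingular covariance.

Let $\sigma<1/2$ be a small constant, to be fixed below, and let $\epsilon\to0$. Let $v$ range over the $N\asymp\epsilon^{-q}$ points of $\epsilon\mathbb Z^q$ with $|v|\le\sigma$. Write $\ell_v$ for the tangent plane of $\varphi_*$ at $v$, and $x_v=\nabla\varphi_*(v)$. Put $b=c_1/8$ and $c_2=c_1/(4C_1)$. For radii $\tau_v\in[0,c_2\epsilon]$, define the convex function
$$\varphi_\tau(y)=\max\Big\{\varphi_*(y),\ \max_v\big[\ell_v(y)+b\epsilon\max(|y-v|,\tau_v)\big]\Big\}.$$

The Hessian bounds and convexity show that the $v$th term can exceed $\varphi_*$ only in the ball $B(v,\epsilon/4)$. They also show that it attains the maximum throughout $B(v,c_2\epsilon)$. Writing $\varphi_0$ for the case $\tau=0$, we obtain
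$$\varphi_\tau-\varphi_0=b\epsilon\sum_v(\tau_v-|y-v|)_+,\qquad I_\tau:=\int(\varphi_\tau-\varphi_0)\,d\gamma_q\asymp\epsilon\sum_v\tau_v^{q+1}.$$

On $B(v,\tau_v)$, the gradient of $\varphi_\tau$ equals $x_v$, while that of $\varphi_0$ lies on the sphere of radius $b\epsilon$ around $x_v$. These spheres bound disjoint balls, since $|x_v-x_{v'}|\ge c_1\epsilon$. Let $U_v$ be the uniform law on the $v$th sphere, and put
$$\tilde\nu_\tau=\nu_{\varphi_0}+\sum_v\varrho\operatorname{vol}(B(v,\tau_v))\,(\delta_{x_v}-U_v).\tag{8}$$
This measure is nonnegative because $\varphi_0\ge\varphi_*$, and its total mass does not depend on $\tau$.

On $B(v,\tau_v)$, the densities of $G(\varphi_0)\gamma_q$ and $G(\varphi_\tau)\gamma_q$ differ from $\varrho$ by at most $b\epsilon\tau_v$. Consequently,
$$\|\mu[\tilde\nu_\tau]-\mu[\nu_{\varphi_\tau}]\|_{TV}\le CI_\tau .\tag{9}$$
Let $\tilde\varphi_\tau$ be the function associated with $\tilde\nu_\tau$ in Step 1.

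**Step 3: the effect on $Q$.** As $\epsilon\to0$, both laws in (9) converge weakly to $\mu_*$, uniformly in $\tau$. In particular, Assumption 3.2 holds for a fixed $\kappa$.

By the continuity property in Section S2, their potentials converge locally uniformly to that of $\mu_*$. The normalizations agree, because each potential equals $s$ at $(s,0)$ for a fixed large $s$. Thus $\tilde\varphi_\tau\to\varphi_*$ uniformly on the unit ball. By convexity, $\tilde\varphi_\tau\ge s_0/2$ everywhere for small $\epsilon$.

The difference in (9) is carried by $\pm e$ and by points of norm at most $C_1\sigma+b\epsilon$. The atoms $\pm e$ have masses bounded away from zero. For small $\sigma$, the other points have the second property in Corollary S2.2(ii), because $\mu_*$ is centered and nondegenerate. The two potentials therefore differ by at most $CI_\tau$ in $\|\cdot\|_*$, with $C$ depending only on $q$.

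Their difference equals $\tilde\varphi_\tau-\varphi_\tau$ on the slab $|s|\le s_0/2$. It vanishes on a fixed set $D=\{s\ge s_1,|y|\le1\}$. For a Borel set $E\subset\mathbb R^q$, consider
$$h=\operatorname{sign}(\tilde\varphi_\tau-\varphi_\tau)\,1_E(y)\,1_{|s|\le s_0/2}-c\,1_D,$$
with $c$ chosen to give mean zero. Then $|c|\le C\gamma_q(E)$, so $h\in C\mathcal H/\log(1+1/\gamma_q(E))$. Hence
$$\int_E|\tilde\varphi_\tau-\varphi_\tau|\,d\gamma_q\le\frac{CI_\tau}{\log(1+1/\gamma_q(E))}.$$
So there are $C_2$ and $r_0<1$, depending only on $q$, such that this integral is at most $C_2I_\tau$ for $E=\mathbb R^q$ and at most $I_\tau/16$ for $E=B(0,r_0)$.

Choose $s_2$ strictly between $s_0$ and the value of $\varphi_*$ at radius $r_0$. Fix $\beta_0$ so large that $g=g_{\beta_0}$ satisfies $g(s_2)\le g(s_0)/(8C_2)$.

For small $\epsilon$, both $\tilde\varphi_\tau$ and $\varphi_\tau$ exceed $s_2$ outside $B(0,r_0)$, by convergence and convexity. Inside that ball, $g$ is at most $2g(s_0)$ at both functions. Since $g$ decreases on $[0,\infty)$,
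$$|Q(\tilde\varphi_\tau,\beta_0)-Q(\varphi_\tau,\beta_0)|\le\tfrac14g(s_0)I_\tau .$$

Now fix $\sigma$ so small that, for small $\epsilon$, $g(\varphi_\tau)\ge g(s_0)/2$ on all balls $B(v,\tau_v)$. Then $Q(\varphi_0,\beta_0)-Q(\varphi_\tau,\beta_0)$ lies between $g(s_0)I_\tau/2$ and $g(s_0)I_\tau$. Combining the two estimates gives
$$\tfrac14g(s_0)I_\tau\le Q(\varphi_0,\beta_0)-Q(\tilde\varphi_\tau,\beta_0)\le\tfrac54g(s_0)I_\tau .\tag{10}$$

**Step 4: compensation by the correlation.** On $[\beta_0/2,\beta_0]$, the derivative $\partial_\beta Q(\tilde\varphi_\tau,\beta)$ lies between two negative constants. By (10), there is $\beta_\tau$ such that
$$Q(\tilde\varphi_\tau,\beta_\tau)=Q(\varphi_0,\beta_0),\qquad\beta_0-\beta_\tau\asymp I_\tau .$$
Assumption 3.1 holds with $1-\delta=\beta_0(1+\beta_0^2)^{-1/2}$.

Write $\tau_v=c_2\epsilon\,\xi_v^{1/q}$ with $\xi_v\in[0,1]$. Let $P_\xi$ be the model with margin $\mu[\tilde\nu_\tau]$ and parameter $\beta_\tau$. Its latent correlation is $(1-\delta-\Delta_\xi)e$, where
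$$c_3\,\frac{\epsilon^2}N\sum_v\xi_v^{\alpha}\le\Delta_\xi\le C_3\,\frac{\epsilon^2}N\sum_v\xi_v^{\alpha},\qquad\alpha=1+\frac1q.\tag{11}$$

Since $Q$ and $|\tilde\nu_\tau|$ are fixed, $P_\xi$ depends on $\xi$ only through (8). Let $D_v$ be the event that the last $q$ coordinates of $X_1$ lie on the $v$th sphere or at its center, and that the first coordinate is zero. With respect to a fixed dominating measure, the density of $P_\xi$ is affine in $\xi_v$ on $D_v$ and is free of $\xi$ outside $\bigcup_vD_v$. Moreover, $P_\xi(D_v)\le C\epsilon^q$.

**Step 5: moment matching.** Fix an integer $J\ge2$. Take nodes $t_0=0$, $t_1=a^2$, $t_2=a$, and fixed nodes $1/2\le t_3<\dots<t_{J+1}\le1$. The weights $w_i=\prod_{l\ne i}|t_l-t_i|^{-1}$ satisfy the divided-difference identities
$$\sum_i(-1)^iw_it_i^k=0,\qquad 0\le k\le J.$$
Normalizing the odd and the even weights therefore gives laws $\Pi_0$ and $\Pi_1$ with the same first $J$ moments.

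As $a\to0$, we have $w_1\asymp a^{-3}$, $w_2\asymp a^{-2}$, and $w_i=O(1)$ for $i\ge3$. Before normalization, the $\alpha$th moment is $O(a^{2\alpha-3}+1)$ for the odd nodes and at least of order $a^{\alpha-2}$ for the even nodes. Since $1<\alpha<2$, the ratio of the latter to the former diverges. Fix $a$ so that this ratio exceeds $8C_3/c_3$.

Draw the $\xi_v$ independently from $\Pi_0$ or from $\Pi_1$. By (11) and the law of large numbers, $\Delta_\xi$ lies with probability tending to one in one of two corresponding intervals, separated by $c_J\epsilon^2$.

If no $D_v$ contains more than $J$ observations, the likelihood has degree at most $J$ in each $\xi_v$. The two mixture laws therefore agree on this event. Its complement has probability at most
$$N(Cn\epsilon^q)^{J+1}\le C_Jn^{J+1}\epsilon^{qJ},$$
which tends to zero for $\epsilon^q=n^{-1-2/J}$.

Thus no test distinguishes the two mixtures asymptotically, although their latent correlations are separated by $c_Jn^{-2/q-4/(qJ)}$. Choosing $J>4/(q\eta)$ completes the proof. ∎
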